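# Data Heterogeneity Can Collapse a Wide ReLU Network to One Neuron: A Sharp Threshold for FedAvg on a Single-Input Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), the connectivity of global modes has been explained through dropout stability, with data heterogeneity treated as a noise that width suppresses. We construct an example that limits this explanation. FedAvg trains both layers of a two-layer ReLU network of width $N$ with the square loss. All samples share one input, the two labels are unbalanced overall, and clients differ in their label proportions. The hidden weights start Gaussian and the output weights start as random signs. The input dimension satisfies $\log N\ll d\le N^{o(1)}$, and the step size satisfies $\eta\le d^{-3}$.

Let $p$ be the number of local steps, $\zeta^2$ the variance of the clients' mean labels, and $\sigma^2$ the sampling variance of the client-averaged minibatch label. With probability tending to one, the following dichotomy holds. If $(p-1)\zeta^2<\sigma^2$, the mean dropout error is $O(1/N)$ forever. If $(p-1)\zeta^2>\sigma^2$, neurons die at an exponential rate that we determine, and exactly one is left after $\Theta(\eta^{-2}\log N)$ rounds. The loss is then still asymptotically optimal, but dropping any half of the neurons raises it by a constant. A second single-input example, with a fixed data order and positive output weights, shows that arbitrarily small heterogeneity forces exponential growth in time even as the step size vanishes.

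## I. Introduction

Federated learning fits one model to data held by many clients. Its standard algorithm, FedAvg [2], alternates local gradient steps with parameter averaging, so the solution it finds depends on how the data are divided. Zhou, Zhang and Tsang [1] studied this dependence through mode connectivity [3]. For two-layer networks of width $N$, trained for time $T$ with step size $\varepsilon$, they bound the dropout error and the connectivity error of global models by

$$Ce^{CT}\sqrt{h}\,\Big(\sqrt{\tfrac{\log N}{N}}+\sqrt{\varepsilon(D+\log N)}\Big).\tag{1}$$

Here $D$ is the dimension of a neuron and $h$ measures heterogeneity. Their analysis assumes bounded neurons and replaces the effect of heterogeneity by additive Gaussian noise. In the resulting picture, heterogeneity costs a prefactor, and a modest increase in width pays for it.

We ask how far this picture extends to the actual FedAvg iteration on a ReLU network with both layers trained. It already fails on the simplest label-skewed task, in which all samples have the same input. Our contributions, all for this single-input setting and the square loss, are as follows.

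- **A sharp threshold.** Heterogeneity and sampling noise enter the dynamics with opposite signs, through the number $\Delta=((p-1)\zeta^2-\sigma^2)/p$. For a standard random initialization, $\log N\ll d\le N^{o(1)}$ and $\eta\le d^{-3}$, the sign of $\Delta$ decides whether dropout stability lasts forever or is lost permanently (Theorem 1).

- **An exact rate and a single survivor.** In the same regime, for $\Delta>0$, the mean dropout error is $N^{-1+o(1)}e^{\Delta\tau T}$, where $\tau=p\eta$. This holds until exactly one neuron is active. Heterogeneity therefore belongs in the exponent, and squaring the width only doubles the lifetime of the redundancy.

- **A limit on improving (1).** For two clients with a fixed data order and any small $\zeta>0$, a dropout bound of the form (1) needs a prefactor of at least $e^{\zeta^2\tau T/12}$, even as the step size tends to zero at fixed small $\tau$ (Theorem 2 and Corollary 1).

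These results do not contradict the theorems of [1], whose assumptions exclude unbounded neurons.

## II. Related Works

**Data heterogeneity in FL.** The closest precedent for our mechanism is the backward error analysis of Lim, Kim and Moon [9]. Their approximate modified loss for FedAvg has one term that rewards disagreement between client gradients and another that penalizes minibatch gradients. A competition of this kind also underlies $\Delta$. What we add is control of the exact nonsmooth iteration over long times, and its consequence for individual neurons. Gu et al. [10] study the slow drift of local SGD with identically distributed clients. Shi et al. [11] relate heterogeneity to low-rank representations. Jian and Liu [12] show that width reduces the effect of heterogeneity in the kernel regime, whereas we use the mean-field scaling.

**Mode connectivity and mean-field theory.** Kuditipudi et al. [4] derive low-loss paths from dropout stability. Shevchenko and Mondelli [5] prove dropout stability of SGD solutions from the estimates of [6], and they leave open whether the exponential dependence on time can be improved. For centralized training, Glasgow, Wu and Bruna [7] and Glasgow and Bruna [8] give conditions under which the mean-field approximation lasts beyond logarithmic time. They also note that exponentially growing weights can obstruct it. In our first example the centralized run is dropout stable forever, and only the division of the data causes the failure.

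**Layer balance and collapse.** Gradient flow conserves the difference between the squared norms of a neuron's outgoing and incoming weights [14]. We use the associated hyperbolic coordinates, which go back at least to [13]. Sampling noise is known to balance the layers [15] and to attract SGD to simpler subnetworks [16]. In our example noise protects the neurons, and heterogeneity kills them by unbalancing the layers. We know of no earlier threshold or rate for this effect.

## III. Preliminaries

**Network.** For even $N$, let

$$f_\theta(x)=\frac1N\sum_{i=1}^N a_i\max\{\langle w_i,x\rangle,0\}.$$

Every sample has the same unit input $x\in\mathbb R^d$ and a label in $[-1,1]$. Write

$$u_i=\langle w_i,x\rangle,\qquad g_i=a_i\max\{u_i,0\},\qquad f=\frac1N\sum_i g_i .$$

If $\mu$ is the mean label of the pooled data, the square loss is $\mathcal L(\theta)=\mathcal L^*+(f-\mu)^2$. Neuron $i$ is *active* if $u_i>0$.

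**Federated learning.** In round $m=0,1,\dots$, each of $K$ clients starts from the global model $\theta^m$ and takes $p$ SGD steps. The server averages the results with weights $\pi_k>0$ that sum to one. In the mean-field scaling, a step on a minibatch with mean label $y$ updates each active neuron by

$$(a_i,u_i)\leftarrow(a_i+\eta r u_i,\ u_i+\eta r a_i),\qquad r=y-f,\tag{2}$$

where $f$ is the output of the client's current model. Our $\eta$ is twice the step size of [1].

Inactive neurons do not move, and neither do the components of $w_i$ orthogonal to $x$. Hence a neuron that is inactive in the global model stays inactive forever. We write $\tau=p\eta$ and $T=m\tau$. The output of $\theta^m$ is $f_m$, and its number of active neurons is $n_m$.

**Definition 1 (Dropout stability [1], [4], [5]).** For $\mathcal A\subset[N]$ with $|\mathcal A|=N/2$, let $\theta_{\mathcal A}$ be the network with output $\frac2N\sum_{i\in\mathcal A}g_i$. The model $\theta$ is $\varepsilon_{\rm D}$-dropout stable for $\mathcal A$ if $|\mathcal L(\theta_{\mathcal A})-\mathcal L(\theta)|\le\varepsilon_{\rm D}$.

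The *mean dropout error* averages over a uniformly random $\mathcal A$. By the variance formula for sampling without replacement, it equals

$$\mathcal E(\theta):=\mathbb E_{\mathcal A}\mathcal L(\theta_{\mathcal A})-\mathcal L(\theta)=\frac1{N-1}\Big(\frac1N\sum_i g_i^2-f^2\Big).\tag{3}$$

**Task A (one-pass SGD with label skew).** Fix $K$, $p$, the weights $\pi_k$ and a minibatch size $b$. Client $k$ draws fresh independent labels in $\{-1,1\}$ with mean $\mu_k\in(-1,1)$. We assume $\mu=\sum_k\pi_k\mu_k>0$; the case $\mu<0$ is symmetric. Define

$$\zeta^2=\sum_k\pi_k(\mu_k-\mu)^2,\qquad \sigma^2=\frac1b\sum_k\pi_k^2(1-\mu_k^2),\qquad \Delta=\frac{(p-1)\zeta^2-\sigma^2}{p}.$$

Initially the $a_i$ are uniform on $\{-1,1\}$ and $w_i\sim\mathcal N(0,I_d/d)$, all independently. We let $N\to\infty$ with

$$\log N=o(d),\qquad \log d=o(\log N),\qquad 0<\eta\le d^{-3}.$$

For example, one may take $d=\lceil\log^2N\rceil$ and $\eta=d^{-3}$.

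**Task B (one local epoch in a fixed order).** Let $d=1$, $x=1$, $\mu=1/4$ and $\zeta\in(0,1/8]$, and let $p\ge28$ be even. There are two clients of equal weight. In every round:

- client 1 processes $p/2$ labels $\mu-4\zeta$ and then $p/2$ labels $\mu+6\zeta$;
- client 2 processes $p$ labels $\mu-\zeta$.

The client means are $\mu\pm\zeta$. Initially $a_i=1$, and the $w_i$ are independent and uniform on $[-1,1]$. For this task, set $\Delta=\zeta^2(1-27/(2p))\in[\zeta^2/2,\zeta^2]$.

## IV. Dropout Stability Analysis under Data Heterogeneity

Initially $|u_i|<|a_i|$ for all $i$. This holds with probability $1-o(1)$ in Task A and almost surely in Task B. Define

$$\xi_i^\pm=a_i\pm u_i,\qquad v_i=\tfrac12\log(\xi_i^+/\xi_i^-)=\operatorname{artanh}(u_i/a_i).$$

Step (2) multiplies $\xi_i^\pm$ by $1\pm\eta r$. We call $v_i$ the *height* of the neuron, and we call the neuron positive or negative according to the sign of $a_i$. A positive neuron is active if and only if $v_i>0$, and a negative one if and only if $v_i<0$.

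An active neuron has *mass* $s_i=a_i^2+u_i^2$, and

$$s_i=\tfrac12\big((\xi_i^+)^2+(\xi_i^-)^2\big),\qquad g_i=\tfrac14\big((\xi_i^+)^2-(\xi_i^-)^2\big)=\tfrac12s_i\tanh(2v_i).\tag{4}$$

Inactive neurons have mass zero. Let $S_m=\frac1N\sum_i s_i$ at the start of round $m$.

A round is *irregular* for an active neuron if at least one client deactivates it during the round. Otherwise the round is *regular* for it. Let $S_m^{\rm irr}$ be the part of $S_m$ that comes from neurons for which round $m$ is irregular.

In round $m$, let $y_{kj}$ and $r_{kj}$ be the label and residual of client $k$ at step $j$, and let $\bar y_k=\frac1p\sum_jy_{kj}$. Put

$$\lambda_m^\pm=\sum_k\pi_k\prod_{j=1}^p(1\pm\eta r_{kj}),\qquad \Lambda_m^\pm=\prod_{l<m}\lambda_l^\pm,$$

$$H_m=\tfrac12\log(\Lambda_m^+/\Lambda_m^-),\qquad \Pi_m=\Lambda_m^+\Lambda_m^-,\qquad e_m=f_m-\mu,\qquad Z_m=\sum_k\pi_k\bar y_k-\mu,$$

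$$Q_m=\sum_k\pi_k\bar y_k^2-\Big(\sum_k\pi_k\bar y_k\Big)^2-\frac1{p^2}\sum_{k,j}\pi_k(y_{kj}-f_m)^2 .$$

**Lemma 1 (One round of FedAvg).** *Let $\bar S\ge1$, and let $\tau\bar S$ be below a sufficiently small absolute constant. Suppose that $|f_m|\le2$ and $S_m\le\bar S$. All client outputs during round $m$ are then $f_m+O(\tau\bar S)$.*

*The numbers $\lambda_m^\pm$ lie in $[e^{-5\tau},e^{5\tau}]$. So does every factor by which some $\xi_i^\pm$ changes from the start of the round, on a client or after averaging. If the round is regular for neuron $i$, the factor after averaging is exactly $\lambda_m^\pm$. Moreover, with absolute implied constants,*

$$H_{m+1}-H_m=\tau(Z_m-e_m)+O(\tau^2\bar S),\tag{5}$$

$$\log(\Pi_{m+1}/\Pi_m)=\tau^2Q_m+O(\tau^3\bar S),\tag{6}$$

$$e_{m+1}=(1-\tau S_m)e_m+\tau S_mZ_m+O(\tau^2\bar S^2+\tau S_m^{\rm irr}).\tag{7}$$

*In both tasks, the conditional means given the past are*

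$$\mathbb E[Z_m\mid\text{past}]=0,\qquad \mathbb E[Q_m\mid\text{past}]=\Delta-e_m^2/p.\tag{8}$$

Informally, the lemma describes the following mechanism. Up to irregular rounds, all active neurons have their heights shifted by $H_m$ and their imbalances $a_i^2-u_i^2$ multiplied by $\Pi_m\approx e^{\Delta\tau T}$. If $\Delta>0$, this inflates the output. The loss gradient compensates by lowering all heights together, and the lowest neurons cross zero and die. The survivors keep growing, so the process continues until one is left. The theorems make this precise.

**Theorem 1 (Sharp heterogeneity threshold).** *In Task A, the following statements hold with probability $1-o(1)$.*

*(a) Suppose $\Delta<0$. Then for every $m\ge0$,*

$$n_m\ge N/5,\qquad \mathcal E(\theta^m)\le\frac{24}{N-1}.$$

*Also, $\mathcal L(\theta^m)-\mathcal L^*=o(1)$ uniformly over the rounds with $T\ge\log\log N$ and $m\le e^{\tau^{-1/4}}$.*

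*(b) Suppose $\Delta>0$. There is a round $m^*$, at time*

$$T^*=m^*\tau=(1+o(1))\frac{\log N}{\Delta\tau},$$

*such that, uniformly for $1\le T\le T^*$,*

$$n_m=N^{1+o(1)}e^{-\Delta\tau T},\qquad \mathcal E(\theta^m)=N^{-1+o(1)}e^{\Delta\tau T}.$$

*Also, $\mathcal L(\theta^m)-\mathcal L^*=o(1)$ uniformly for $\log\log N\le T\le T^*$. Exactly one neuron is active in round $m^*$, and for every $\mathcal A$ of size $N/2$,*

$$\mathcal L(\theta^{m^*}_{\mathcal A})-\mathcal L(\theta^{m^*})=\mu^2+o(1).$$

The loss of stability in (b) is permanent. After round $m^*$ at most one neuron is active, so (3) gives $\mathcal E(\theta^m)=f_m^2$. No later model can both fit the data and be dropout stable.

Centralized training, identical clients and $p=1$ all fall under (a). For equal client weights, (b) applies exactly when

$$\frac{\zeta^2}{1-\mu^2}>\frac1{1+(p-1)Kb}.$$

The left side is the fraction of the label variance explained by the identity of the client. Thus any nonzero label skew causes collapse once the number of local steps or the minibatch size is a large enough constant.

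In Theorem 1 the dimension and the step size vary with $N$. The next result keeps the client distributions and $\tau$ fixed, and it allows $\eta$ to be arbitrarily small.

**Theorem 2 (Collapse on a fixed task).** *For every $\zeta\in(0,1/8]$ and $\delta\in(0,1/2)$, there are $\tau_0,N_0,C>0$ with the following property. Run Task B with any $\tau\le\tau_0$, any even $p\ge28$ and any even $N\ge N_0$. With probability at least $1-\delta$, there is a round $m^*$ such that, for all $m\le m^*$, we have $|f_m-\mu|\le\delta\zeta$, and both $N/n_m$ and $N\mathcal E(\theta^m)$ lie in*

$$\Big[C^{-1}e^{(1-\delta)\Delta\tau T/2},\ \ Ce^{(1+\delta)\Delta\tau T/2}\Big].$$

*Exactly one neuron is active in round $m^*$, and dropping any half of the neurons then raises the loss by at least $1/20$.*

**Corollary 1 (Heterogeneity must enter the exponent).** *Fix $\zeta\in(0,1/8]$ and a sufficiently small $\tau$. Run Task B with $p=N$, so that $\eta=\tau/N$. Let $\phi$ be any function, possibly depending on $\zeta$ and $\tau$. Suppose that for all large $N$ and all $T$, with probability at least $1/2$, every global model up to time $T$ is $\varepsilon_{\rm D}$-dropout stable for $\mathcal A=[N/2]$, where*

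$$\varepsilon_{\rm D}=\phi(T)\Big(\sqrt{\log N/N}+\sqrt{\eta\log N}\Big).$$

*Then $\phi(T)\ge e^{\zeta^2\tau T/12}$ for all large $T$.*

All proofs are in the Appendix.

## V. Discussion and Future Work

In Task A, two divisions of the same data can give asymptotically the same loss from the same initialization, while one keeps $N/5$ neurons and the other keeps one. The collapse is therefore invisible in the loss at leading order. It also defeats the seven-segment path of [1]. That path passes through a half-dropout network, so between a collapsed model and any other near-optimal model it has a barrier of at least $\mu^2-o(1)$.

The results have three limits.

1. They concern particular single-input tasks. The constants in Task A are also poor, because Lemma 3 waits for runs of identical labels. We make no quantitative claim about practical training.
2. The collapse needs unbounded neurons. If $|g_i|\le B$ for all $i$, then (3) gives $\mathcal E\le B^2/(N-1)$ at every time and for every heterogeneity.
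3. We prove no barrier over all paths. A collapsed network has many free neurons that other paths can use.

Natural next questions are the critical case $\Delta=0$, the number of survivors for general input distributions, and whether control variates prevent the collapse.

## Appendix: Proof

### A. Proof of Lemma 1

Use induction over the steps of a client. If all earlier residuals satisfy $|r|\le4$, then each factor $1\pm\eta r$ lies in $[e^{-5\eta},e^{5\eta}]$. So each $\xi_i^\pm$ has changed by a factor in $[e^{-5\tau},e^{5\tau}]$.

Whether or not neuron $i$ is still active, $g_i$ is the positive part (if $a_i>0$) or minus the negative part (if $a_i<0$) of $\frac14((\xi_i^+)^2-(\xi_i^-)^2)$. Hence $g_i$ has changed by $O(\tau s_i)$. The client output is therefore $f_m+O(\tau\bar S)$, and the next residual also satisfies $|r|\le4$.

Averaging replaces the clients' factors by their weighted mean. In a regular round this mean is $\lambda_m^\pm$, and the averaged neuron is active.

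Expanding the products gives $\lambda_m^\pm=1\pm X+Y+O(\tau^3)$, where

$$X=\eta\sum_{k,j}\pi_kr_{kj},\qquad 2Y=\eta^2\sum_k\pi_k\Big[\Big(\sum_jr_{kj}\Big)^2-\sum_jr_{kj}^2\Big].$$

Thus $H_{m+1}-H_m=X+O(\tau^2)$ and $\log(\lambda_m^+\lambda_m^-)=2Y-X^2+O(\tau^3)$. Substituting $r_{kj}=y_{kj}-f_m+O(\tau\bar S)$ gives (5) and (6).

By (4), a regular round changes $g_i$ by $Xs_i+O(\tau^2s_i)$. An irregular round changes it by $O(\tau s_i)$. Averaging over $i$ gives (7).

For (8) in Task A, clearly $Z_m$ has mean zero. Put $\bar\sigma^2=\sum_k\pi_k(1-\mu_k^2)/b$. The three terms of $Q_m$ have conditional means

$$\mu^2+\zeta^2+\frac{\bar\sigma^2}p,\qquad \mu^2+\frac{\sigma^2}p,\qquad \frac{\bar\sigma^2+\zeta^2+e_m^2}{p}.$$

The first minus the other two is $\Delta-e_m^2/p$. In Task B, direct substitution gives $Z_m=0$ and $Q_m=\zeta^2-(27\zeta^2/2+e_m^2)/p$. ∎

### B. Auxiliary lemmas

Let $n(t)$ be the number of positive neurons whose initial height is at least $t$. Let $v_{(1)}>v_{(2)}>\cdots$ be the initial heights of the positive neurons. For parameters $\nu\in(0,1/2]$ and $L\ge1$, consider the event

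$$v_{(1)}-v_{(2)}\ge4\nu,\qquad n(t-3\nu)\le L\,n(t)\quad\text{for all }t\le v_{(1)}.\tag{9}$$

**Lemma 2 (Initialization).** *In Task A, put $\omega=(d/\log N)^{1/8}$, $\nu=\omega^2/d$ and $L=\omega$. Then (9) holds with probability $1-o(1)$.*

*In Task B, for each $\delta>0$ there are $\nu$ and $L$, independent of $N$, such that with probability at least $1-\delta/2$ both (9) and the following hold:*

$$L^{-1}Ne^{-2t}\le n(t)\le LNe^{-2t}\qquad(0\le t\le v_{(1)}).\tag{10}$$

*Proof.* Condition on the number $N_+$ of positive neurons, and let $G(t)=\mathbb P(u_i\ge\tanh t)$. The values $G(v_{(j)})$ are uniform order statistics. They therefore have the joint law of $\Gamma_j/\Gamma_{N_++1}$, where $\Gamma_j$ is the $j$th partial sum of independent standard exponentials [17].

Almost surely $\Gamma_2>\Gamma_1$, and by the strong law both $\sup_j\Gamma_j/j$ and $\sup_j j/\Gamma_j$ are finite. So the following holds with probability tending to one as $A\to\infty$, uniformly in $N_+\ge2$:

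$$A^{-1}N_+G(t)\le n(t)\le AN_+G(t)\quad(t\le v_{(1)}),\qquad G(v_{(2)})\ge(1+1/A)\,G(v_{(1)}).$$

In Task B, $G(t)=1/(1+e^{2t})$ and $-G'/G\le2$. Taking $A$ large, and then $\nu$ small and $L$ large, gives (9) and (10).

In Task A, $\max_i|u_i|\le\sqrt{3\log N/d}$ with probability $1-o(1)$. The standard Gaussian hazard rate at $z$ is at most $1+\max\{z,0\}$. Hence $-G'/G=O(\sqrt{d\log N})=O(d/\omega^4)$ on $t\le v_{(1)}$. It follows that $G(t-4\nu)\le(1+O(\omega^{-2}))G(t)$ there. Taking $A=\omega^{1/3}$ gives (9). ∎

From now on, let

$$\bar S=256L/\nu,\qquad \kappa=\tau^{1/3}\bar S .$$

In Task A, we have $\bar S\to\infty$, $\bar S=o(d)$ and $\kappa\to0$. In Task B, $\kappa$ is made as small as needed by the choice of $\tau_0$.

Define $I=[-\frac{1+\mu}2,\frac{1+\mu}2]$ in Task A and $I=[\mu-\frac\zeta{20},\mu+\frac\zeta{20}]$ in Task B. Call round $m$ *controlled* if $f_m\in I$ and $S_m\le\bar S$. Let $\hat m\le\infty$ be the first round that is not controlled.

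**Lemma 3 (Few irregular rounds).** *Every neuron has at most $\tau^{-1/3}$ irregular rounds before $\hat m$. This holds with probability $1-o(1)$ in Task A. It always holds in Task B when $\kappa$ is small enough in terms of $\zeta$.*

*Proof. Task A.* Call a round before $\hat m$ a *visit* for neuron $i$ if the neuron starts it active with $|v_i|\le5\tau$. By Lemma 1, every irregular round before $\hat m$ is a visit.

In a controlled round, all client outputs have absolute value at most $1-c$, where $c=(1-\mu)/4$. Suppose every label in such a round equals $-\operatorname{sign}(a_i)$, and say $a_i>0$. Every client then multiplies $\xi_i^+$ by at most $1-c\eta$ and $\xi_i^-$ by at least $1+c\eta$. So the height of the averaged neuron falls by at least $c\eta$. For $a_i<0$, it rises by at least $c\eta$.

Put $J=\lceil5p/c\rceil$. If $J$ consecutive rounds of this kind start at a visit, then by their end either the neuron is inactive or $\hat m$ has been reached. Given the past, such a run has probability at least a constant $q>0$. Applying this at successive visits at least $J$ rounds apart gives

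$$\mathbb P(\text{neuron }i\text{ has more than }Jk\text{ visits})\le(1-q)^k .$$

Since $\tau^{-1/3}\ge d/p^{1/3}\gg\log N$, a union bound over $i$ completes this case.

*Task B.* In a controlled round, all client outputs are within $\zeta/10$ of $\mu$. A step adds $\operatorname{artanh}(\eta r)$ to the height of an active neuron. Ignoring deactivation, the two clients act as follows.

- Client 1 first lowers the height by an amount in $[1.9\zeta\tau,\,2.1\zeta\tau]$, and then raises it.
- Client 2 lowers it by an amount in $[0.8\zeta\tau,\,1.2\zeta\tau]$.

In an irregular round, therefore, client 1 deactivates the neuron, and the starting height is at most $2.1\zeta\tau$. The two copies end with heights at most $0$ and $1.3\zeta\tau$.

All factors are $1+O(\tau)$, so the height of the average is the mean of the two heights up to $O(\tau^2)$. It is thus below $0.8\zeta\tau$. If the neuron is still active and the next round is controlled, both clients deactivate it, and it becomes inactive. Hence it has at most two irregular rounds. ∎

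Assume the conclusion of Lemma 3. Each irregular round changes $\xi_i^\pm/\Lambda^\pm$ by a factor in $[e^{-10\tau},e^{10\tau}]$, and $10\tau^{2/3}\le\nu$. So if $m\le\hat m$ and neuron $i$ is active at the start of rounds $0,\dots,m-1$, then

$$e^{-\nu}\le\frac{\xi_{i,m}^\pm}{\Lambda_m^\pm\,\xi_{i,0}^\pm}\le e^{\nu},\qquad |v_{i,m}-v_{i,0}-H_m|\le\nu.\tag{11}$$

Define

$$D_m=\max_{0\le l\le m}(-H_l)\ge0,\qquad m^*=\min\{m:\ D_m\ge v_{(1)}-3\nu\}.$$

We use these quantities only when Lemma 1 applies to all earlier rounds. Let $W=\lceil1/\tau\rceil$.

**Lemma 4 (Extinction law).** *Assume (9), the conclusion of Lemma 3, and $n_0\le2N/3$. Let $M\le\infty$ be such that*

$$\Big|\tau\sum_{l\in B}S_lZ_l\Big|\le\kappa\tag{12}$$

*for every interval $B\subset[0,\min\{\hat m,M\})$ of at most $W$ rounds. Let $m_0<\min\{m^*,M\}$ and $c_0\in(0,1)$ satisfy three conditions:*

- *rounds $0,\dots,m_0$ are controlled;*
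- *no negative neuron is active in round $m_0$;*
- *every point within $c_0$ of the segment between $f_{m_0}$ and $\mu$ lies in $I\cap[c_0,1]$.*

*If $\kappa$ is small enough in terms of $c_0$, then every round $m$ with $m_0\le m\le\min\{m^*,M\}$ is controlled. In these rounds,*

$$|e_m|\le e^{-2c_0\tau(m-m_0)}|e_{m_0}|+C\kappa,\tag{13}$$

$$1\le n(D_m+2\nu)\le n_m\le L\,n(D_m+2\nu),\tag{14}$$

$$c\le\frac{n_m}{N}\,\Pi_me^{2H_m}\le C\bar S,\qquad \frac{c}{n_m}\le\mathcal E(\theta^m)\le\frac{C\bar S}{n_m},\tag{15}$$

*where $c,C>0$ depend only on $c_0$. If $m^*$ is finite and $m^*\le M$, then $n_{m^*}=1$.*

*Proof.* We use induction on $m$. Assume that all rounds before $m$ are controlled, and that $f_l\ge c_0$ for $m_0\le l<m$.

*Step 1: counting.* One round changes $H$ by at most $5\tau\le\nu$. Since $m\le m^*$, we have $D_m+2\nu\le v_{(1)}$.

Consider a positive neuron with $v_{i,0}\ge D_m+2\nu$. Applying (11) round by round shows that its height is at least $\nu$ in every round up to $m$. In particular it is active.

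Conversely, a neuron that is active in round $m$ is positive and was active in every earlier round. By (11), $v_{i,0}+H_l+\nu>0$ for all $l\le m$, that is, $v_{i,0}>D_m-\nu$. Together with (9), these two facts give (14).

If $m=m^*$, an active neuron has $v_{i,0}>v_{(1)}-4\nu\ge v_{(2)}$. So exactly one neuron is active.

*Step 2: the output controls the mass.* An active positive neuron started with $\xi_{i,0}^+\in[1,2]$, and it has $0<\xi_i^-<\xi_i^+$. By (4) and (11),

$$\tfrac18(\Lambda_m^+)^2\le s_i\le16(\Lambda_m^+)^2.\tag{16}$$

By Step 1, at least $n_m/L$ neurons have height at least $\nu$. Each of them has $g_i\ge\nu s_i/2$, because $\tanh(2\nu)\ge\nu$. All other $g_i$ are nonnegative. Hence

$$f_m\ge\frac{\nu\,n_m(\Lambda_m^+)^2}{16LN}\ge\frac{\nu}{256L}S_m .$$

Since also $2g_i\le s_i$, we obtain

$$2f_m\le S_m\le\bar Sf_m.\tag{17}$$

*Step 3: the output stays in range.* Write (7) as $e_{l+1}=(1-\tau S_l)e_l+F_l$. Consider an interval $B\subset[m_0,m)$ of at most $W$ rounds.

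During $B$, each mass is at most $e^{20}$ times its value at the start of $B$. Each neuron has at most $\tau^{-1/3}$ irregular rounds. Therefore

$$\sum_{l\in B}\tau S_l^{\rm irr}=O(\tau^{2/3}\bar S)=O(\kappa).$$

We also have $W\tau^2\bar S^2=O(\kappa)$. With (12), this gives $\sum_{l\in B}F_l=O(\kappa)$.

Put $P_l=\prod_{j=l}^{m-1}(1-\tau S_j)$. For $m_0\le j<m$ we have $S_j\ge2f_j\ge2c_0$. So $P_l$ is nondecreasing in $l$, and $0<P_l\le e^{-2c_0\tau(m-l)}$. Solving the recursion gives

$$e_m=P_{m_0}e_{m_0}+\sum_{l=m_0}^{m-1}P_{l+1}F_l .$$

Split the sum into blocks of length $W$, counted backward from $m$ and numbered $k=0,1,\dots$. By summation by parts, block $k$ contributes $O(\kappa e^{-2c_0k})$. Thus $e_m=P_{m_0}e_{m_0}+O(\kappa/c_0)$, which proves (13).

For small $\kappa$, this places $f_m$ within $c_0$ of the segment between $f_{m_0}$ and $\mu$. Hence $f_m\in I\cap[c_0,1]$, and (17) gives $S_m\le\bar S$. The induction is complete.

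*Step 4: proof of (15).* We have $(\Lambda_m^+)^2=\Pi_me^{2H_m}$ and $2c_0\le S_m\le\bar S$. So the first part of (15) follows from (16).

By Cauchy–Schwarz, $\frac1N\sum_ig_i^2\ge Nf_m^2/n_m$. Since $n_m\le2N/3$, formula (3) gives $\mathcal E\ge f_m^2/(3n_m)$. In the other direction,

$$\frac1N\sum_ig_i^2\le f_m\max_ig_i\le8(\Lambda_m^+)^2\le\frac{64N\bar S}{n_m}.$$

This gives the upper bound on $\mathcal E$. ∎

### C. Proof of Theorem 1

Constants may depend on the fixed parameters of Task A. Put $M=\lceil e^{\tau^{-1/4}}\rceil$.

**Good events.** With probability $1-o(1)$, the conclusions of Lemmas 2 and 3 hold, and the initialization has the following properties:

- $\max_i|u_i|=o(1)$, $\ v_{(1)}\ge d^{-1/2}$ and $n_0\le2N/3$;
- $n(2\tau^{1/2}+2\nu)\ge N/5$, because $2\tau^{1/2}+2\nu=o(d^{-1/2})$.

We need three further events, each of probability $1-o(1)$.

The first is (12). The martingale increments $\tau S_lZ_l\mathbf 1\{l<\hat m\}$ are bounded by $2\tau\bar S$. By the Azuma–Hoeffding inequality, (12) fails on a given interval with probability at most $2e^{-\tau^{-1/3}/16}$. There are at most $MW$ intervals.

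The second is that, for all $0\le l\le m$,

$$\tau\sum_{j=l}^{m-1}(Z_j+\mu/8)\ge-\tau^{1/2}(1+\tau^2m).\tag{18}$$

The $Z_j$ are independent and centered, and each takes values in an interval of length $2$. By Hoeffding's lemma, $\mathbb E\exp(-\frac\mu4(Z_j+\frac\mu8))\le1$. For fixed $m$, apply the maximal inequality for nonnegative supermartingales to the sums taken backward from $m$. It bounds the failure probability by $\exp(-\frac\mu4\tau^{-1/2}(1+\tau^2m))$. The sum of these bounds over $m$ is $o(1)$.

The third is that, for all $m$,

$$\Big|\sum_{l<m}(Q_l-\Delta+e_l^2/p)\,\mathbf 1\{|f_l|\le2\}\Big|\le\tau^{1/3}m+\tau^{-1}.$$

By (8), the sum is a martingale with bounded increments. The exponential supermartingale with parameter of order $\tau^{1/3}$ bounds the failure probability by $2e^{-c\tau^{-2/3}}$. On this event, whenever Lemma 1 applies to all rounds before $m$, equation (6) gives

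$$\log\Pi_m=\tau^2\sum_{l<m}(\Delta-e_l^2/p)+O(\kappa\tau^2m+\tau).\tag{19}$$

We work on all these events from now on. By (5), any round that satisfies the hypotheses of Lemma 1 and has $f_m\le\mu/2$ obeys

$$H_{m+1}-H_m\ge\tau(Z_m+\mu/8)+\tau\mu/4.\tag{20}$$

**The initial phase.** Choose a constant $t_0\in(0,1)$ with $e^{12t_0}\le2$ and $\sinh(12t_0)\le\mu$. Let $m_0=\lceil t_0/\tau\rceil$.

Initially $|\xi_i^\pm|=1+o(1)$, uniformly in $i$. By Lemma 1 and induction, $|\xi_i^\pm|\in[e^{-6t_0},e^{6t_0}]$ for all $m\le m_0$. Hence $S_m\le2$ and $|g_i|\le\mu/2$ in these rounds. So they are controlled, and $|f_m|\le\mu/2$.

By (18) and (20), $H_m\ge\mu\tau m/4-2\tau^{1/2}$ for $m\le m_0$. Consequently

$$D_{m_0}\le2\tau^{1/2},\qquad H_{m_0}\ge\mu t_0/5 .$$

In particular, $m_0<m^*$.

All initial heights are $o(1)$. By (11), a negative neuron that was still active in round $m_0$ would have positive height, which is impossible. Again by (11), the positive neurons with initial height at least $2\tau^{1/2}+2\nu$ are active in round $m_0$, with height at least $\mu t_0/6$. There are at least $N/5$ of them, and each has mass at least $1/2$. By (4), $f_{m_0}$ is bounded below by a positive constant.

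Lemma 4 therefore applies with a constant $c_0$. For $m\le\min\{m^*,M\}$, inequality (13) gives $\sum_{l<m}e_l^2=O(\tau^{-1}+\kappa^2m)$. Then (19) becomes

$$\log\Pi_m=(\Delta+O(\kappa))\,\tau T+O(\tau).\tag{21}$$

**Proof of (b).** Let $m_0\le m\le\min\{m^*,M\}$. We have $H_m\ge-D_m\ge-v_{(1)}=-o(1)$. So (15) gives

$$n_m\le C\bar SN/\Pi_m .$$

For a lower bound, choose $l\le m$ with $-H_l=D_m$. Then $D_l=D_m$ and $H_l\le0$.

- If $l<m_0$, then $D_m=D_{m_0}$, and (14) gives $n_m\ge N/5$.
- If $l\ge m_0$, then (14) and (15) give $n_m\ge n_l/L\ge cN/(L\Pi_l)$.

Both $L$ and $\bar S$ are $N^{o(1)}$. Since $\Delta>0$, equation (21) applied at $m$ and at $l$ yields

$$\log(N/n_m)=(\Delta+O(\kappa))\,\tau T+o(\log N).$$

Because $n_m\ge1$, it follows that $\tau T=O(\log N)$ throughout this range. Thus

$$\min\{m^*,M\}=O(\tau^{-2}\log N)=O(\tau^{-7/3})<M,$$

and so $m^*<M$. It also follows that $\kappa\tau T=o(\log N)$.

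This proves the formula for $n_m$, and (15) gives the formula for $\mathcal E$. Since $n_{m^*}=1$, we obtain the formula for $T^*$. The statement about the loss follows from (13).

In round $m^*$ we have $f_{m^*}=\mu+o(1)$. The output of $\theta_{\mathcal A}^{m^*}$ is $2f_{m^*}$ if $\mathcal A$ contains the active neuron, and $0$ otherwise. In both cases its excess loss is $\mu^2+o(1)$.

**Proof of (a).** Let $\beta_m=\gamma(1+\tau^2m)$. Choose the constant $\gamma\in(0,\mu t_0/10]$ so small that

$$2e^{-|\Delta|z/2}\sinh(2\gamma(1+z))\le\mu/2\qquad\text{for all }z\ge0.\tag{22}$$

This is possible because $\sinh y\le ye^y$. We prove by induction that, for every $m\ge m_0$,

$$H_m\ge\beta_m/2,\qquad 0\le f_m\le2,\qquad S_m\le\bar S,\tag{23}$$

and that rounds $m_0,\dots,m-1$ are regular for every active neuron. The claim holds at $m_0$, where in fact $H_{m_0}\ge\beta_{m_0}$.

First we record a consequence of regularity. Suppose that all rounds from $m_0$ up to $m-1$ are regular and that $H_m\ge\gamma/2$. The active set is then the same as in round $m_0$. By (11) at $m_0$, every active neuron has $\xi_{i,m}^\pm=(1+o(1))\Lambda_m^\pm$, uniformly in $i$ and $m$. Its height is therefore $H_m+o(1)\ge\gamma/3$, and

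$$g_i=(1+o(1))\,\tfrac12\Pi_m\sinh(2H_m).$$

Using (4) and $n_m\ge N/5$, we get

$$f_m\le\Pi_m\sinh(2H_m),\qquad S_m\le Cf_m,\qquad \max_ig_i\le6f_m.\tag{24}$$

Now assume the claim up to round $m$. The heights of the active neurons exceed $5\tau$, so round $m$ is regular for all of them.

By (19), $\Pi_j\le2e^{-|\Delta|\tau^2j/2}$ for $j\le m$. So for $m_0\le j\le m$ with $H_j<\beta_j$, (22) and (24) give $f_j\le\mu/2$, and (20) applies. Let $l\in[m_0,m]$ be the last round with $H_l\ge\beta_l$. Round $l$ lowers $H-\beta$ by at most $6\tau$. Since $\beta$ grows by $\gamma\tau^2\le\tau\mu/4$ per round, (18) and (20) give

$$H_{m+1}-\beta_{m+1}\ge-6\tau-\tau^{1/2}\big(1+\tau^2(m+1)\big)\ge-\beta_{m+1}/2 .$$

Next we bound the output.

- If $f_m\le3/2$, then $f_{m+1}\le3/2+O(\tau\bar S)\le2$.
- If $f_m>3/2$, then $S_m\ge3$. The labels are at most $1$, so (7) gives $f_{m+1}-f_m\le-3\tau/2+O(\tau^2\bar S^2)<0$.

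Thus $0\le f_{m+1}\le2$. Finally, (24) at round $m+1$ gives $S_{m+1}\le2C\le\bar S$. This proves (23).

No neuron dies after round $m_0$, so $n_m\ge N/5$ for all $m$. By (3) and (24),

$$\mathcal E(\theta^m)\le\frac{6f_m^2}{N-1}\le\frac{24}{N-1}\qquad(m\ge m_0).$$

For $m<m_0$, the same bound follows from $|g_i|\le1$. Lastly, $H_m>0$ for all $m\ge m_0$, so $m^*=\infty$. Inequality (13) then gives the statement about the loss up to round $M$. ∎

### D. Proof of Theorem 2

Take $\nu$ and $L$ from Lemma 2. Since $\mathbb Ef_0=1/4=\mu$, for $N\ge N_0$ the following hold together with probability at least $1-\delta$: conditions (9) and (10), and

$$|e_0|\le\delta\zeta/100,\qquad n_0\le2N/3,\qquad v_{(1)}>3\nu .$$

Round $0$ is controlled, because $S_0\le2$. There are no negative neurons, and $Z_m=0$. Lemma 4 thus applies with $m_0=0$, $M=\infty$ and $c_0=\zeta/40$, once $\tau_0$ is small enough in terms of $\zeta$ and $\delta$. None of the constants depends on $p$ or $N$.

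Reducing $\tau_0$ if necessary, (13) gives $|e_m|\le\delta\zeta/50$ for all $m\le m^*$. In this task $Q_m=\Delta-e_m^2/p$ exactly. So (6) gives

$$(1-\delta)\Delta\tau T\le\log\Pi_m\le(1+\delta)\Delta\tau T\qquad(m\le m^*).\tag{25}$$

Write $\asymp$ for equality up to factors that depend only on $\zeta$ and $\delta$. By (10) and (14), $n_m\asymp Ne^{-2D_m}$. Then (15) gives

$$\Pi_me^{2H_m-2D_m}\asymp1,\qquad \mathcal E(\theta^m)\asymp1/n_m .$$

Since $H_m\ge-D_m$, we obtain $e^{4D_m}\ge c\,\Pi_m$. Now choose $l\le m$ with $-H_l=D_l=D_m$. The same relation at round $l$ gives $e^{4D_m}\le C\,\Pi_l$. Combining these two bounds with (25) proves the stated estimates for $N/n_m$ and $N\mathcal E(\theta^m)$.

Because $n_m\ge1$ for $m\le m^*$, the round $m^*$ is finite, and Lemma 4 gives $n_{m^*}=1$. Write $f=f_{m^*}$. Dropout raises the loss by $f(3f-2\mu)$ if it keeps the active neuron, and by $f(2\mu-f)$ otherwise. Since $\mu=1/4$ and $|f-\mu|\le1/800$, both quantities exceed $1/20$. ∎

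### E. Proof of Corollary 1

Apply Theorem 2 with $\delta=1/4$, and recall that $\Delta\ge\zeta^2/2$. With probability at least $3/4$, the collapse occurs by time

$$\frac{16\log(CN)}{3\zeta^2\tau}.$$

Given a large $T$, take the largest even $N$ for which this time is at most $T$. Then $N\ge c\,e^{3\zeta^2\tau T/16}$.

The event of Theorem 2 and the assumed event have probabilities at least $3/4$ and $1/2$, so they intersect. As $\eta\le1/N$, it follows that

$$\frac1{20}\le2\phi(T)\sqrt{\frac{\log N}{N}} .$$

Since $3/32>1/12$, this gives $\phi(T)\ge e^{\zeta^2\tau T/12}$ for all large $T$. ∎
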